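\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Pricing Privacy in Constant Function Market Makers\\ Without an External Subsidy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goyal and Ramseyer hide trades in a constant function market maker (CFMM) by following each one with a noise trade against a hidden account. Their main theorem says that the noise can be priced if and only if it has mean zero, and it identifies the least truthful fee. It assumes memoryless noise and an operator who refills the account without limit. We remove both assumptions, keeping fees in the numeraire.

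We show that noise with arbitrary memory is priceable exactly when its conditional mean is \emph{non-positive}, which corrects their necessity claim. We then turn any bounded zero-mean private noise into a private, truthful mechanism that starts with an empty account and serves $T$ trades without outside help, except with probability $\beta$. In units of maximum price times noise radius, its expected fees exceed the original ones by $O(\min\{T,\sqrt T+\sqrt{\kappa T\Lambda}+\Lambda\})$. Here $\Lambda=\log(4/\beta)$ and $\kappa$ bounds the relative price impact of the noise.

For deep smooth pools, a fixed privacy level and a benchmark order flow, we prove a matching lower bound against all truthful private mechanisms with bounded noise. In that setting we also find the leading constant in a limiting regime, and show that the optimal order over an unbounded horizon is $\sqrt{T\log\log T}$.
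\end{abstract}

\section{Introduction}

A market maker stands ready to buy and sell an asset. A CFMM does so automatically, by accepting the trades that keep its reserves of a volatile asset $X$ and a numeraire $Y$ on a fixed curve. Its quotes determine its reserves, so an observer who asks for quotes before and after a trade learns the trade \cite{AEC}.

Goyal and Ramseyer \cite{GR} counter this with a random \emph{noise trade} between the pool and a hidden account. The noise moves the price and so creates arbitrage, for which the trader pays a privacy fee. They call the noise \emph{priceable} if a fee that does not depend on the true price removes this arbitrage. Their main theorem states that priceability is equivalent to zero mean, and that the least truthful fee is a quantity they call the \emph{noise fee}.

That fee does not keep the hidden account solvent. Under zero-mean noise the account's holding of $X$ is a martingale, so \cite{GR} assume an external operator who covers every shortfall. We ask what truthful privacy costs when the mechanism has to fund itself.

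\subsection{Our Contributions}

\paragraph{Which noise is priceable.}
Theorem~\ref{thm:char} gives all truthful fees for noise with arbitrary memory, any number of assets and any set of possible prices. When all positive prices are possible, noise is priceable if and only if its conditional mean is at most zero. The sufficiency result of \cite{GR} is a special case. Their necessity claim fails for negative means (Example~\ref{ex}).

\paragraph{A mechanism that funds itself.}
Negative means are what make solvency possible. A simple order flow exhausts any finite account under bounded zero-mean private noise, whatever the fee (Proposition~\ref{prop:ruin}). In contrast, Theorem~\ref{thm:upper} converts any bounded zero-mean private noise, for two assets, into a mechanism that needs no initial capital and is solvent with probability $1-\beta$. Each trader keeps exactly the privacy level they asked for, and the mechanism is exactly truthful. For fixed $\beta$ and bounded prices, the average expected surcharge over the noise fee is $O(T^{-1/2})$.

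\paragraph{The optimal cost.}
Theorem~\ref{thm:lower} shows that all three terms $\sqrt T$, $\sqrt{\kappa T\Lambda}$ and $\Lambda$ are necessary. It applies to deep smooth pools under independent trades at the endpoints of the masking interval, for large $T$ and small $\beta$. It allows any memory and any public messages, and its constants depend on the privacy level and a bound on the noise. The main difficulty is that the mechanism sees its own account and could react to it. We show that a mechanism with near-optimal fees has spent nearly all of each trader's privacy budget, and has too little left to react reliably.

\subsection{Related Work}

\subsubsection{Prediction Markets}
Cummings et al.\ \cite{CPV} prove limits on private cost-function markets without fees. Frongillo and Waggoner \cite{FW} use fees and correlated noise to bound the market maker's expected loss. Their securities have bounded payoffs. We require exact truthfulness at every positive price and control the balance of each asset along the whole path.

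\subsubsection{Decentralized Finance}
The closest work is \cite{GR}. The model, the noise fee and the use of optional stopping to prove truthfulness come from there. Chitra et al.\ \cite{CAE} obtain privacy by splitting and permuting trades. Diana et al.\ \cite{Diana} bound the inventory taken on in a private call auction. Nakamura \cite{Nak} computes the expected loss of market makers who price on noisy order flow. We know of no earlier bounds on the cost of keeping the hidden account of \cite{GR} solvent.

\subsubsection{Differential Privacy}
Personalized privacy is due to Chen et al.\ \cite{Chen}, and the binary mechanism to Duchi et al.\ \cite{DJW}; see \cite{KOV} for its extremal properties. Our mechanism combines a block counter, as in continual observation \cite{DNPR,CSS}, with the classical way of keeping a walk non-negative by injecting its running deficit.

Square-root lower bounds for sums are known in the local and two-party models \cite{BNO,MMP}, including the dependence on the failure probability in the local model \cite{BNS}. They do not apply directly, since our mechanisms see all trades. We borrow their idea of conditioning on the transcript. The comparison of a private posterior with a binomial law also appears in Steinke et al.\ \cite{SNJ}.

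\section{Preliminaries}

\subsection{Constant Function Market Makers}
The pool holds $x>0$ units of $X$ and $\Y(x)\ge0$ units of $Y$, where $\Y$ is convex and non-increasing. The spot price is $P(x)=-\Y'(x)$, with a one-sided derivative at kinks. A trader who sells $\Delta$ units of $X$ receives $\Y(x)-\Y(x+\Delta)$. As in \cite{GR}, there is no trading fee.

At true price $p$, the pool is worth $W_p(x)=p\cdot x+\Y(x)$, and ordinary arbitrage is worth
\[
V_p(x)=W_p(x)-\inf W_p .
\]
In Theorem~\ref{thm:char}, $x$ and $p$ may be vectors with positive coordinates. Everywhere else they are scalars.

\subsection{Differential Privacy}
A private request consists of a secret trade $\Delta$, a public masking interval $\tau=[l,u]\ni\Delta$ and a public level $\eps$. A randomized function of $\Delta$ is \emph{$(\tau,\eps)$-private} if changing $\Delta$ within $\tau$ changes the probability of any event by a factor of at most $e^\eps$.

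At state $x$, the \emph{center} of a request is $\bar x=x+(l+u)/2$. The \emph{binary mechanism} moves the pool to $\bar x\pm r$, where $r=\frac{u-l}{2}\coth\frac\eps2$, with the probabilities that give mean $x+\Delta$. It is $(\tau,\eps)$-private. When $\Delta\in\{l,u\}$, its noise has standard deviation
\[
\sigma=\frac{u-l}{2\sinh(\eps/2)} .
\]

\section{Model}

\subsection{Privacy Protection Mechanism}
Non-private trades execute on the curve with no noise, fee or message. We index the private trades by $t$. Trade $t$ moves the pool to a hidden state $s_t$, and the trader pays a fee $\gamma_t$ in $Y$. The mechanism then draws a noise trade $\eta_t$, reveals the state $x_t=s_t+\eta_t$, and may publish a message.

The fee and the joint law of the noise and message may depend on the request and on the whole history, including earlier secret trades. Given these, $x_t$ lies in a compact subset of the domain. We write $\E_t$ for expectation given the history and request $t$.

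Fees go into the hidden account. Its balances of $X$ and $Y$ start at $a_0,b_0\ge0$ and satisfy
\begin{equation}\label{eq:account}
a_t=a_{t-1}-\eta_t,\qquad b_t=b_{t-1}+\gamma_t-\Y(x_t)+\Y(s_t).
\end{equation}
\emph{Ruin} is the event that some balance becomes negative. It is the event on which the operator of \cite{GR} would be needed. The mechanism is defined to continue after ruin.

\subsection{Adversary Attack Model}
The adversary sees the \emph{transcript}: all intervals, levels, revealed states and messages. It may choose the intervals, the levels and all trades other than trade $t$ as functions of the transcript so far. A mechanism is \emph{private} if, for every such choice and every $t$, the transcript is a $(\tau_t,\eps_t)$-private function of $\Delta_t$, conditionally on its part before trade $t$.

\subsection{Arbitrage and Additional Arbitrage}
An arbitrageur starts at any history, knows that history, and has exclusive access to the pool. They value $X$ at the true price $p$. A \emph{strategy} submits requests adaptively, stops after almost surely finitely many, and keeps its running profit bounded below.

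\begin{definition}
Let $\Pi$ be a non-empty set of positive prices. A mechanism is \emph{$\Pi$-truthful} if, for all $p\in\Pi$, no strategy starting at state $x$ has expected profit above $V_p(x)$. A noise rule is \emph{$\Pi$-priceable} if some finite fees, not depending on $p$, make it $\Pi$-truthful. We omit $\Pi$ when it contains all positive prices.
\end{definition}

This is the requirement of \cite{GR} that the additional arbitrage be zero.

\section{Truthfulness, Priceability and Solvency}

\begin{theorem}\label{thm:char}
Let $\mu_t=\E_t\eta_t$. A mechanism is $\Pi$-truthful if and only if, at every history and request,
\begin{equation}\label{eq:fee}
\gamma_t\ \ge\ \E_t\Y(x_t)-\Y(s_t)+\sup_{p\in\Pi}p\cdot\mu_t .
\end{equation}
In particular, a noise rule is priceable if and only if $\mu_t\le0$ in every coordinate. Its least truthful fee is then $\E_t\Y(x_t)-\Y(s_t)$.
\end{theorem}

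\begin{proof}
Fix $p$, and let $G$ be the running profit plus $V_p$ of the current state. A non-private trade leaves $G$ unchanged. Private trade $t$ changes it by
\[
W_p(x_t)-W_p(s_t)-\gamma_t=p\cdot\eta_t+\Y(x_t)-\Y(s_t)-\gamma_t .
\]
Under \eqref{eq:fee} this has non-positive conditional mean, so $G$ is a supermartingale that is bounded below. Fatou's lemma and $V_p\ge0$ show that the expected final profit is at most $V_p(x)$.

If \eqref{eq:fee} fails, some request has a positive expected increment for some $p\in\Pi$. Submitting it and then trading non-privately to a near-minimizer of $W_p$ earns more than $V_p(x)$.

Finally, the supremum of $p\cdot\mu_t$ over all positive $p$ is $0$ if $\mu_t\le0$ and $+\infty$ otherwise.
\end{proof}

For zero-mean noise, the least fee is the noise fee of \cite[Theorem 4.6]{GR}. Theorem 4.3 and Corollary 4.4 of that paper assert that no other mean is possible.

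\begin{example}\label{ex}
Take $\eta=l-\Delta$. This noise is bounded and state-independent, and its mean is negative for $\Delta>l$. The new state is always $x+l$, so privacy is perfect. The fee $\Y(x+l)-\Y(x+\Delta)$ is truthful, because the trader in effect sells $l$ units and gives the rest away.
\end{example}

The negative-mean case of the proof in \cite{GR} holds the fee fixed while moving the pool to a high price, although their model lets the fee depend on the state. Zero mean is necessary under the stronger demand that the fee \emph{equal} the expected gain from the noise at every price.

\subsection{Choice of Noise Trade Distributions}

Fix a state $x$ and a specification $(\tau,\eps)$ with $l<u$ and $0<\eps<\infty$. In the \emph{benchmark flow}, the private trades are independent and uniform on $\{l,u\}$. After each one, a non-private trade returns the pool to $x$.

\begin{proposition}\label{prop:ruin}
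Under the benchmark flow, a private mechanism with zero-mean, uniformly bounded noise is ruined almost surely, for any fees and initial balances.
\end{proposition}

\begin{proof}
Rescale so that $\Delta_t=\pm1$, and put $Z=\Delta_t+\eta_t$ and $r=\coth(\eps/2)$. Condition on the past. Privacy and Bayes' rule give $|\E[\Delta_t\mid Z]|\le1/r$. Hence $1=\E[Z\Delta_t]\le\E|Z|/r$, and $\E\eta_t^2=\E Z^2-1\ge r^2-1>0$. So $a_t$ is a martingale with bounded increments whose conditional variances have infinite sum. Such a martingale has $\liminf a_t=-\infty$ almost surely \cite[Chapter 4]{Durrett}.
\end{proof}

We now repair zero-mean noise by giving it a small negative mean. Fix $r,\bar P>0$ and $\kappa\in(0,1]$. A private request with center $\bar x$ is \emph{admissible} if the following two conditions hold.
\begin{enumerate}
\item It comes with a zero-mean \emph{base noise}, specified by public data. Under this noise the new state is $(\tau,\eps)$-private and lies in $[\bar x-r,\bar x+r]$.
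\item The interval $[\bar x-6r,\bar x+6r]$ lies in $(0,\infty)$. On it, the spot price is at most $\bar P$ and varies by at most $\kappa\bar P$.
\end{enumerate}
Intervals, levels, base noises and prices may all differ between requests. Let $\Gamma_t$ be the noise fee of the base noise for trade $t$. For $\beta\in(0,1)$ put
\[
\Lambda=\log(4/\beta),\qquad \Phi=\min\bigl\{T,\ \sqrt T+\sqrt{\kappa T\Lambda}+\Lambda\bigr\}.
\]

\begin{theorem}\label{thm:upper}
For every $T$ and $\beta$ there is a private, truthful mechanism with $a_0=b_0=0$ such that, on every adaptive stream with at most $T$ private requests, all admissible, the probability of ruin is at most $\beta$ and
\[
\E\sum_t(\gamma_t-\Gamma_t)\le C\bar Pr\,\Phi .
\]
Here $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The mechanism widens the base noise slightly, which frees a little of each trader's privacy budget. It spends this on private estimates of its two deficits. It covers the deficit in $X$ by biasing the noise downward, and the deficit in $Y$ by raising the fee.

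\begin{corollary}\label{cor:forever}
There is a private, truthful mechanism with $a_0=b_0=0$ that serves an unbounded stream of admissible requests and is ever ruined with probability at most $\beta$. For each $T\ge3$, its expected surcharge over the first $T$ private trades is $O\bigl(\bar Pr\sqrt{T(\Lambda+\log\log T)}\bigr)$.
\end{corollary}

\begin{proof}
Run Theorem~\ref{thm:upper} afresh in phases $i=1,2,\dots$, with $2^i$ trades and failure probability $\beta/(2i^2)$ in phase $i$. Leave earlier balances untouched. Since $\Phi\le3\sqrt{T\Lambda}$, phase $i$ costs $O\bigl(\bar Pr\sqrt{2^i(\Lambda+\log(2i^2))}\bigr)$. Sum over $i\le\log_2(T+1)$.
\end{proof}

\subsection{Relation Between Privacy Fee, Liquidity and Ruin}

Return to the benchmark flow. Let $r$ and $\Gamma_t$ be the radius and the noise fee of the binary mechanism. Fix $R\ge6$, and suppose that the \emph{window} $[\bar x-Rr,\bar x+Rr]$ lies in $(0,\infty)$. Assume that $\Y$ is $C^2$ on the window, with $0<\max\Y''\le2\min\Y''$ there. Put
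\[
\bar P=P(\bar x-Rr),\qquad \kappa=1-P(\bar x+Rr)/\bar P .
\]
Small $\kappa$ means a deep pool. For the constant product curve, the assumption holds when $\bar x/(Rr)$ is large, and then $\kappa\approx4Rr/\bar x$.

Call a mechanism \emph{feasible} if it is private and truthful and keeps every $x_t$ in the window under the benchmark flow. Its \emph{excess cost} counts both initial capital and fees:
\[
S_T=\bar Pa_0+b_0+\E\sum_{t\le T}(\gamma_t-\Gamma_t).
\]
Let $S^*(T,\beta)$ be the infimum of $S_T$ over feasible mechanisms that are ruined by time $T$ with probability at most $\beta$.

\begin{theorem}\label{thm:lower}
There are positive constants $\kappa_0,\beta_0,T_0,c,C$, depending only on $\eps$ and $R$, such that the following hold when $\kappa\le\kappa_0$.
\begin{enumerate}
\item[(a)] If $T\ge T_0$ and $\beta\le\beta_0$, then $c\bar Pr\,\Phi\le S^*(T,\beta)\le C\bar Pr\,\Phi$.
\item[(b)] Along any sequence of instances with $\eps,R$ fixed, $\beta\to0$, $\kappa\Lambda\to0$ and $\Lambda=o(\sqrt T)$,
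\[
S^*(T,\beta)=(1+o(1))\sqrt{8/\pi}\;\bar P\sigma\sqrt T .
\]
\item[(c)] For a fixed instance, every feasible mechanism that avoids ruin forever with positive probability satisfies $\limsup_T S_T/\sqrt{T\log\log T}>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (c) matches Corollary~\ref{cor:forever}. The proof also shows that $\E\sum_t(\gamma_t-\Gamma_t)\ge0$ for every feasible mechanism when $\kappa\le\kappa_0$, with no constraint on ruin. So $\Gamma_t$ is the right reference: on this flow it is optimal in expectation when the subsidy is unlimited.

The noise fee vanishes as liquidity grows, but the term $\bar P\sigma\sqrt T$ does not. For the constant product curve, $\Gamma_t\approx\bar P\sigma^2/\bar x$. The cost of solvency therefore exceeds all the noise fees combined until $T$ reaches order $(\bar x/\sigma)^2$.

\section{Conclusions}
Priceability requires a non-positive mean, and the freedom to use a negative mean lets a noisy CFMM pay for its own hidden account. For admissible requests and fixed $\beta$, the noise fee of \cite{GR} is attainable asymptotically without a subsidy. On the benchmark flow in deep pools, we have determined the order of the remaining cost. Our lower bound uses pure differential privacy and fees in the numeraire. We have not determined its dependence on $\eps$, or its leading constant outside the regime of Theorem~\ref{thm:lower}(b).

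\begin{thebibliography}{99}\small
\bibitem{AEC} G. Angeris, A. Evans, T. Chitra. A note on privacy in constant function market makers. arXiv:2103.01193, 2021.
\bibitem{BNO} A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: simultaneously solving how and what. CRYPTO, 2008.
\bibitem{BNS} M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. PODS, 2018.
\bibitem{CSS} T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
\bibitem{Chen} R. Chen, H. Li, A. K. Qin, S. Kasiviswanathan, H. Jin. Private spatial data aggregation in the local setting. ICDE, 2016.
\bibitem{CAE} T. Chitra, G. Angeris, A. Evans. Differential privacy in constant function market makers. Financial Cryptography, 2022.
\bibitem{CPV} R. Cummings, D. Pennock, J. Wortman Vaughan. The possibilities and limitations of private prediction markets. EC, 2016.
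\bibitem{Diana} E. Diana, H. Elzayn, M. Kearns, A. Roth, S. Sharifi-Malvajerdi, J. Ziani. Differentially private call auctions and market impact. EC, 2020.
\bibitem{DJW} J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.
\bibitem{Durrett} R. Durrett. \emph{Probability: Theory and Examples}, 5th ed. Cambridge University Press, 2019.
\bibitem{DR} R. Durrett, S. Resnick. Functional limit theorems for dependent variables. Annals of Probability, 1978.
\bibitem{DNPR} C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
\bibitem{FW} R. Frongillo, B. Waggoner. Bounded-loss private prediction markets. NeurIPS, 2018.
\bibitem{GR} M. Goyal, G. Ramseyer. Pricing personalized preferences for privacy protection in constant function market makers. arXiv preprint, September 2023.
\bibitem{KOV} P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. JMLR, 2016.
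\bibitem{MMP} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.
\bibitem{Nak} Y. Nakamura. The privacy subsidy in market microstructure. arXiv:2609.10543, version 2.
\bibitem{SNJ} T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS, 2023.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We include an integer parameter $j\ge1$. The theorem uses $j=1$, and Theorem~\ref{thm:lower}(b) uses large $j$. Set
\[
\alpha=\min\{1/j,\sqrt{\Lambda/(\kappa T)}\},\qquad K=\lceil j\Lambda\rceil,\qquad n=\lceil T/K\rceil,\qquad \nu=16r/\alpha,
\]
\[
h_1=4r\sqrt{2n(\Lambda+\log K)},\qquad h_2=3\nu\sqrt{K\Lambda},\qquad H=h_1+h_2 .
\]
Split the private trades into at most $K$ consecutive blocks of at most $n$ trades, all but the last of length $n$. If the stream ends early, extend the sums below by zero terms.

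\paragraph{The mechanism.}
It keeps public totals $A_t=\sum_{i\le t}m_i$ and $B_t=\sum_{i\le t}y_i$, and public targets $A^*,B^*$ that start at $H$. For trade $t$ with center $\bar x_t$, it does the following.
\begin{enumerate}
\item Set $m_t=\min\{4r,A^*-A_{t-1}\}$ and $y_t=\min\{4r,B^*-B_{t-1}\}$.
\item Let $U_t$ be the state produced by the base noise, minus $\bar x_t$. With probability $\alpha/(1+\alpha)$, replace it by a fresh such draw for the trade at the midpoint of $\tau_t$. Multiply the result by $1+\alpha$ to obtain $U'_t$.
\item Move the pool to $x_t=\bar x_t-m_t+U'_t$. The fee, which is fixed before the draw, is $\gamma_t=\E_t\Y(x_t)-\Y(s_t)+\bar Py_t$.
\item Record $\xi_t=x_t-\E_tx_t$ and $\xi'_t=(\Y(x_t)-\E_t\Y(x_t))/\bar P$.
\end{enumerate}
At the end of each block, it publishes the block's sums of $\xi$ and of $\xi'$, each with independent Laplace noise of scale $\nu$. It then sets $A^*$ to $H$ plus the largest partial sum of the published $\xi$-values, including the empty sum. It sets $B^*$ in the same way from the $\xi'$-values.

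The targets never decrease, so $m_t,y_t\in[0,4r]$. Since $|U'_t|\le2r$, we have $|x_t-\bar x_t|\le6r$ and $|\xi_t|,|\xi'_t|\le4r$.

\paragraph{Truthfulness.}
The midpoint draw has mean $0$, so $\E_tU'_t=\E_tU_t=s_t-\bar x_t$. Hence $\mu_t=-m_t\le0$, and Theorem~\ref{thm:char} applies.

\paragraph{Privacy.}
Fix $t$ and write $\eps=\eps_t$. Let $q_1,q_2,q_0$ be the probabilities of an event under the base noise for two trades in $\tau_t$ and for the midpoint. Then $q_1-q_2\le(e^\eps-1)\min\{q_0,q_2\}$, so
\[
q_1+\alpha q_0\le\frac{e^\eps+\alpha}{1+\alpha}\,(q_2+\alpha q_0).
\]
Since $\alpha\le1$,
\[
\frac{e^\eps+\alpha}{1+\alpha}=e^\eps\Bigl(1-\frac{\alpha(1-e^{-\eps})}{1+\alpha}\Bigr)\le\exp\Bigl(\eps-\frac\alpha2(1-e^{-\eps})\Bigr).
\]
This bounds the likelihood ratio of $x_t$. In particular, the two laws of $x_t$ are within $1-e^{-\eps}$ in total variation.

Now fix the transcript, which fixes all other trades and all $m_i,y_i$. Changing $\Delta_t$ changes only $\xi_t$ and $\xi'_t$ among the recorded values, and only through the expectations in step 4. Both $x_t$ and $\Y(x_t)/\bar P$ range over intervals of length at most $4r$. So each recorded value changes by at most $4r(1-e^{-\eps})$. The two Laplace releases that contain them contribute a log-likelihood ratio of at most
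\[
8r(1-e^{-\eps})/\nu=\tfrac\alpha2(1-e^{-\eps}).
\]
All other conditional laws in the transcript are unchanged, so the total is at most $\eps$. Each fee depends only on the transcript and the payer's own request, so it tells other traders nothing more.

\paragraph{Ruin.}
Let $M_t=\sum_{i\le t}\xi_i$ and $M'_t=\sum_{i\le t}\xi'_i$. These are martingales, and \eqref{eq:account} gives
\[
a_t=A_t-M_t,\qquad b_t=\bar P(B_t-M'_t).
\]
By the maximal Azuma inequality and a union bound, the probability that $M$ rises more than $h_1$ above its value at the start of some block, within that block, is at most $Ke^{-h_1^2/(32r^2n)}=\beta/4$.

A Laplace variable $L$ of scale $\nu$ satisfies $\E e^{\lambda L}\le e^{2\nu^2\lambda^2}$ for $|\lambda|\le1/(2\nu)$. Take $|\lambda|=\sqrt{\Lambda/K}/(2\nu)$ in Doob's inequality. Some partial sum of the $K$ Laplace variables is then below $-h_2$ with probability at most $e^{\Lambda/2-3\Lambda/2}=\beta/4$.

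Outside these two events, the target in force at trade $t$ is at least $M_t$. By induction,
\[
A_t=\min\{A_{t-1}+4r,\ A^*\}\ge\min\{M_{t-1}+\xi_t,\ M_t\}=M_t .
\]
The same argument gives $B_t\ge M'_t$ outside probability $\beta/2$. So ruin has probability at most $\beta$.

\paragraph{Fees.}
Step 2 couples $U_t$ and $U'_t$ with equal means and $\E_t|U'_t-U_t|\le3\alpha r$. On the admissible interval, $\Y$ is the sum of a linear function and a $(\kappa\bar P/2)$-Lipschitz function. Thus widening the noise costs at most $\frac32\kappa\bar P\alpha r$. Shifting it by $-m_t$ costs at most $\bar Pm_t$. Therefore
\[
\gamma_t-\Gamma_t\le\bar P\bigl(\tfrac32\kappa\alpha r+m_t+y_t\bigr)\le10\bar Pr ,
\]
which proves the bound $O(\bar PrT)$.

By Doob's $L^2$ inequality, the largest Laplace partial sum has mean at most $2\nu\sqrt{2K}\le H$. Hence $\E A_T\le2H+\E\max_tM_t$, and likewise for $B_T$ and $M'$. Maxima include $t=0$. The choice of parameters gives
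\[
\kappa\alpha T\le\sqrt{\kappa T\Lambda},\qquad \Lambda/\alpha\le j\Lambda+\sqrt{\kappa T\Lambda},\qquad \Lambda+\log K\le C\Lambda\log(2j).
\]
Substituting, with $C$ absolute and $C_j$ depending only on $j$,
\begin{equation}\label{eq:upper}
\frac1{\bar P}\,\E\sum_t(\gamma_t-\Gamma_t)\le\E\max_tM_t+\E\max_tM'_t+Cr\sqrt{\frac{T\log(2j)}{j}}+C_jr\bigl(\sqrt{\kappa T\Lambda}+\Lambda\bigr).
\end{equation}
Each expected maximum is at most $8r\sqrt T$ by Doob's inequality. Taking $j=1$ finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Choose units in which $u-l=2$ and $\bar P=1$. Subtract $(l+u)/2$ from each trade, so that $\Delta_t=\pm1$. Then $r=\coth(\eps/2)$ and $\sigma^2=r^2-1$. Put
\[
Z_t=x_t-\bar x=\Delta_t+\eta_t,\qquad f(z)=\Y(\bar x+z),\qquad q=\frac1{1+e^\eps}=\frac{1-1/r}2 .
\]
On $[-Rr,Rr]$ we have $-1\le f'\le-(1-\kappa)$ and $\lambda\le f''\le2\lambda$, where $\lambda=\min f''$ satisfies $2Rr\lambda\le\kappa\le4Rr\lambda$. Constants $c,C$ depend only on $\eps$ and $R$ unless stated otherwise, and may change between lines.

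Fix a feasible mechanism. Let $\F_t$ be generated by the secret trades and the transcript through trade $t$. By Theorem~\ref{thm:char},
\[
m_t:=-\E_t\eta_t\ge0,\qquad y_t:=\gamma_t-\E_tf(Z_t)+f(\Delta_t)\ge0 .
\]
Let $A_t,B_t,M_t,M'_t$ be the partial sums of $m_t$, $y_t$, $\xi_t=Z_t-\E_tZ_t$ and $\xi'_t=f(Z_t)-\E_tf(Z_t)$. Then
\[
a_t=a_0+A_t-M_t,\qquad b_t=b_0+B_t-M'_t .
\]
Both martingales have bounded increments. Since $f(z)+z$ is $\kappa$-Lipschitz, Doob's inequality gives
\begin{equation}\label{eq:close}
\E\max_{t\le T}|M_t+M'_t|\le C\kappa\sqrt T .
\end{equation}

\subsection{One trade}
Put $\bar m_t=\E[m_t\mid\F_{t-1}]$ and
\[
\delta_t=\E\bigl[\one\{Z_t\ge r/2\}\,(\one\{\Delta_t=-1\}-q)\bigm|\F_{t-1}\bigr].
\]
The quantity $\delta_t$ measures the privacy budget left unspent on high outputs.

\begin{lemma}\label{lem:one}
We have $\delta_t\ge0$. Moreover, conditionally on $\F_{t-1}$,
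\begin{enumerate}
\item[(i)] $\E\xi_t^2\ge\sigma^2-C\bar m_t$;
\item[(ii)] $\Pr(Z_t\ge r/2)\ge(1/4-\bar m_t)/R$;
\item[(iii)] $\E(\gamma_t-\Gamma_t)\ge\E y_t+(1-C\kappa)\bar m_t+c\kappa\delta_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\F_{t-1}$ and drop the index $t$. Privacy gives $|D|\le1/r$ for $D=\E[\Delta\mid Z]$. So $h=(1+rD)/2$ lies in $[0,1]$, and
\[
1-h=r\bigl(\Pr(\Delta=-1\mid Z)-q\bigr).
\]
Hence $\E[(1-h)\one\{Z\ge r/2\}]=r\delta$, and $\delta\ge0$. Also $\E D=0$ and $\E Z=-\bar m$, and $v=\E[ZD]=\E[Z\Delta]$ satisfies $|v-1|\le\bar m$.

(i) Since $|v|\le\E|Z|/r$, we have
\[
\E(Z-\Delta)^2\ge r^2v^2-2v+1\ge\sigma^2-2\sigma^2\bar m .
\]
Subtract $\E m^2\le C\bar m$.

(ii) For any $\theta$, we have $(Z-\theta)_+\ge(Z-\theta)h+(Z-\theta)_+(1-h)$, and $\E[(Z-\theta)h]=(rv-\theta-\bar m)/2$. As $r>1$,
\begin{equation}\label{eq:call}
\E(Z-\theta)_+\ge\frac{r-\theta}2-r\bar m+\E\bigl[(Z-\theta)_+(1-h)\bigr].
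\end{equation}
Take $\theta=r/2$ and use $Z\le Rr$.

(iii) Let $\ell$ be the affine function that agrees with $f$ at $\pm r$, and put $\varphi=f-\ell$. Then $\Gamma=\ell(\Delta)-f(\Delta)$. The slope of $\ell$ is at most $-(1-\kappa)$, so
\[
\E(\gamma-\Gamma)\ge\E y+(1-\kappa)\bar m+\E\varphi(Z).
\]
The numbers $\lambda_+=\varphi'(r)$ and $\lambda_-=-\varphi'(-r)$ lie in $[\lambda r,2\lambda r]$. The tangents to $\varphi$ at $\pm r$ meet at $\theta=r(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$, so $|\theta|\le r/3$. By convexity,
\[
\varphi(z)\ge-\lambda_-(z+r)+(\lambda_++\lambda_-)(z-\theta)_+ .
\]
Apply \eqref{eq:call}. Its last term is at least $r^2\delta/6$, because $Z-\theta\ge r/6$ when $Z\ge r/2$. The constant terms cancel, because $(\lambda_++\lambda_-)(r-\theta)/2=r\lambda_-$. We obtain
\[
\E\varphi(Z)\ge-4\lambda r^2\bar m+\lambda r^3\delta/3 . \qedhere
\]
\end{proof}

Summing (iii) gives
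\begin{equation}\label{eq:budget}
S_T\ge(1-C\kappa)\,\E[a_0+A_T+b_0+B_T]+c\kappa\,\E\sum_{t\le T}\delta_t .
\end{equation}
We take $\kappa_0$ small enough that $1-C\kappa\ge1/2$.

\subsection{The square-root term}
We use the following functional central limit theorem \cite{DR}. Consider a sequence of martingales whose increments are bounded by constants tending to $0$, and whose conditional variances have infinite sum. When indexed by cumulative conditional variance, they converge weakly to standard Brownian motion.

\begin{lemma}\label{lem:range}
Along any sequence with $T\to\infty$, $\beta\to0$ and $\kappa\to0$, we have $\liminf S^*(T,\beta)/\sqrt T\ge\sigma\sqrt{8/\pi}$.
\end{lemma}

\begin{proof}
It suffices to consider mechanisms with $S_T=O(\sqrt T)$. Then $\E A_T=O(\sqrt T)$ by \eqref{eq:budget}. By Lemma~\ref{lem:one}(i), the conditional variances of $M$ up to time $T$ sum to at least $\sigma^2T-o(T)$ in probability.

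Extend $M$ beyond $T$ by independent signs, and apply the limit theorem to $M/\sqrt T$. Let $Q=\max_{t\le T}M_t-\min_{t\le T}M_t$, and let $Q_\infty$ be the range of Brownian motion on $[0,1]$. For every fixed $L$,
\[
\liminf\E\min\{Q/\sqrt T,L\}\ge\E\min\{\sigma Q_\infty,L\}.
\]
If there is no ruin, then $a_0+A_T\ge\max M$ and $b_0+B_T\ge\max M'$, since $A$ and $B$ are non-decreasing. With \eqref{eq:close}, this gives
\[
\E[a_0+A_T+b_0+B_T]/\sqrt T\ge\E\min\{Q/\sqrt T,L\}-\beta L-C\kappa .
\]
Apply \eqref{eq:budget} and let $L\to\infty$. The reflection principle gives $\E Q_\infty=\sqrt{8/\pi}$.
\end{proof}

Since $\sqrt{8/\pi}>1$, there are $\kappa_0,\beta_0,T_0$ such that
\begin{equation}\label{eq:sqrt}
S^*(T,\beta)\ge\sigma\sqrt T\qquad\text{for }\kappa\le\kappa_0,\ \beta\le\beta_0,\ T\ge T_0 .
\end{equation}
Otherwise a sequence of counterexamples would contradict the lemma.

\subsection{The probability of ruin}

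\begin{lemma}\label{lem:tail}
Let $\mathcal E\in\F_{\lfloor T/2\rfloor}$ have probability at least $\rho>0$, and put $\tilde S=S_T+\sqrt T$. There are $c,C>0$, depending only on $\eps,R,\rho$, such that $\tilde S\le cT$ implies
\[
\Pr(\mathcal E,\ a_T<0)\ \ge\ \frac\rho2\exp\Bigl(-C\min\Bigl\{\tilde S,\ \frac{\tilde S^2}{\kappa T}\Bigr\}\Bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: shifting the posterior.}
Let $I$ be a set of trades in $(T/2,T]$ that is determined by the transcript. Put
\[
N=|I|,\qquad J=\{t\in I:\Delta_t=-1\},\qquad n=|J| .
\]
Condition on the transcript and on all $\Delta_t$ with $t\notin I$. This determines $\mathcal E$. It also determines a number $F$ with
\[
a_T=a_0+\sum_{t\le T}(\Delta_t-Z_t)=F-2n .
\]
The prior is uniform, so the conditional law $\pi$ of $J$ is proportional to the likelihood of the transcript. Privacy therefore gives $\pi(J\cup\{t\})\ge e^{-\eps}\pi(J)$ for all $t\in I\setminus J$.

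Write $\pi_i$ for the conditional probability that $n=i$. Counting pairs $(J,t)$ gives $(i+1)\pi_{i+1}\ge e^{-\eps}(N-i)\pi_i$. For an integer $k\ge1$ with $i+k\le N$, iteration yields
\[
\pi_{i+k}\ge\Bigl(e^{-\eps}\,\frac{N-i-k}{i+k}\Bigr)^k\pi_i .
\]
Raising $n$ by $k$ lowers $a_T$ by $2k$. Summing over $i$ and removing the conditioning, we get for every $\vartheta>0$
\begin{equation}\label{eq:shift}
\Pr(\mathcal E,\ a_T<0)\ge\vartheta^k\,\Pr\Bigl(\mathcal E,\ a_T<2k,\ e^{-\eps}\frac{N-n-k}{n+k}\ge\vartheta\Bigr).
\end{equation}
By \eqref{eq:budget}, $\E|a_T|\le a_0+\E A_T+\E|M_T|\le C\tilde S$. Choose $k=\lceil C\tilde S\rceil$ with $C$ so large that $\Pr(a_T\ge2k)\le\rho/4$.

\emph{Step 2: all late trades.}
Take $I$ to be all trades in $(T/2,T]$. When $c$ is small, the condition $\sqrt T\le\tilde S\le cT$ makes $T$ large and gives $k\le N/10$. By Chebyshev's inequality, $n\le3N/5$ outside probability $\rho/4$. So \eqref{eq:shift} with $\vartheta=\frac37e^{-\eps}$ gives the bound $\frac\rho2e^{-C\tilde S}$.

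\emph{Step 3: late trades with high output.}
Take $I=\{t\in(T/2,T]:Z_t\ge r/2\}$. Both $N$ and $n-qN$ are sums over $t\in(T/2,T]$ of terms bounded by $1$. By Lemma~\ref{lem:one}, the conditional means of the terms of $N$ are at least $(1/4-\bar m_t)/R$. Those of $n-qN$ equal $\delta_t\ge0$. Each sum differs from the sum of its conditional means by a martingale of $L^2$ norm at most $\sqrt T$.

By \eqref{eq:budget}, $\E\sum\bar m_t\le2S_T$ and $\E\sum\delta_t\le CS_T/\kappa$. For small $c$, the inequalities of Markov and Chebyshev show that, outside probability $\rho/4$,
\[
N\ge\frac T{16R},\qquad n+k\le qN+g,\qquad\text{where }g=C\tilde S/\kappa .
\]
Suppose first that $g\le qT/(32R)$. Since $e^{-\eps}(1-q)=q$, on this event
\[
e^{-\eps}\frac{N-n-k}{n+k}\ge\frac{1-g/((1-q)N)}{1+g/(qN)}\ge e^{-Cg/T}.
\]
Now \eqref{eq:shift} gives the bound $\frac\rho2e^{-Ckg/T}\ge\frac\rho2e^{-C\tilde S^2/(\kappa T)}$.

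If instead $g>qT/(32R)$, then $\tilde S\le C\tilde S^2/(\kappa T)$, and the same bound follows from Step 2.
\end{proof}

\subsection{Completing the proof}

\paragraph{Part (a).}
Benchmark requests are admissible with the binary base noise. The mechanism of Theorem~\ref{thm:upper} stays in the window because $R\ge6$. This gives the upper bound.

For the lower bound, take a feasible mechanism with ruin probability at most $\beta\le\beta_0$, where we may assume $\beta_0\le1/16$. By \eqref{eq:sqrt}, $S_T\ge\sigma\sqrt T$, and hence $\tilde S\le CS_T$. If $\tilde S>cT$, we are done. Otherwise, Lemma~\ref{lem:tail} with $\rho=1$ and $\mathcal E$ the whole space gives
\[
\frac\Lambda2\le\log\frac1{2\beta}\le C\min\Bigl\{\tilde S,\ \frac{\tilde S^2}{\kappa T}\Bigr\}.
\]
So $S_T$ is at least a constant times each of $\sqrt T$, $\Lambda$ and $\sqrt{\kappa T\Lambda}$.

\paragraph{Part (b).}
The hypotheses imply $T\to\infty$ and $\kappa\to0$, so Lemma~\ref{lem:range} gives the lower bound.

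For the upper bound, use \eqref{eq:upper} with the binary base noise and $j$ fixed. The last term there is $o(\sqrt T)$. The $\xi_t$ are independent and identically distributed, with variance
\[
(1+\alpha)^2r^2-1\le\sigma^2+3r^2/j .
\]
Doob's $L^2$ inequality makes $\max_t|M_t|/\sqrt T$ uniformly integrable. By the limit theorem, both $\E\max M$ and $\E\max(-M)$ are therefore at most
\[
(1+o(1))\sqrt{(2T/\pi)(\sigma^2+3r^2/j)} .
\]
By \eqref{eq:close}, $\E\max M'\le\E\max(-M)+o(\sqrt T)$. Divide by $\sqrt T$, pass to the limit, and let $j\to\infty$.

\paragraph{Part (c).}
Let $\rho>0$ be the probability of never being ruined, and suppose that $S_T=o(\sqrt{T\log\log T})$. Take $T=2^i$ and
\[
\mathcal E_i=\{a_t\ge0\text{ for all }t\le2^{i-1}\},
\]
which has probability at least $\rho$. Since $\kappa>0$ is fixed, $\tilde S^2/(\kappa T)=o(\log i)$. For all large $i$, Lemma~\ref{lem:tail} gives
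\[
\Pr(\mathcal E_i,\ a_{2^i}<0)\ge\tfrac\rho2e^{-o(\log i)}\ge1/i .
\]
These events are pairwise disjoint, yet their probabilities have infinite sum. This is a contradiction. \qed

\end{document}
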